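# The Price of Conditionally-Gaussian Fields in Learning with Restricted Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint distribution $P[x,y]$ of student and teacher fields on a training set of $p=\alpha N$ Gaussian inputs, labelled by a noiseless, isotropically drawn teacher perceptron, as $N\to\infty$. The student may be any function of the examples, but has no other information about the teacher. For every $\alpha$ we determine exactly which conditional means $\bar x(y)$ and variances $\Delta^2(y)$ can occur. The mean always jumps at $y=0$ by $\sqrt{2\pi}R/\alpha$, where $R$ is the student–teacher overlap. If $P[x|y]$ is Gaussian, then on each half-line its mean must be affine and its variance constant. We list all attainable distributions of this kind. The smallest generalisation error among them obeys $\tan^2(\pi E_{\rm g})=(\pi-2q)/2\alpha$, where $q<1$ is the Bayes overlap parameter. Exactly conditionally-Gaussian fields therefore confine every learner to the Hebbian rate $\alpha^{-1/2}$.

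PACS: 87.10.+e, 02.50.-r, 05.20.-y

**Contents**

1. Introduction
2. Summary of the Results and their Ingredients
3. Benchmark Tests: Linear Learning Rules
4. General Learners
5. Conditional Moments and Conditionally-Gaussian Fields
6. Discussion

## 1 Introduction

Coolen and Saad [1,2] describe a student perceptron $J$, trained on $p=\alpha N$ questions $\xi$ answered by a teacher $B$, through three macroscopic observables. These are $Q=J^2$, $R=J\cdot B$, and the distribution $P[x,y]$ of the fields $x=J\cdot\xi$ and $y=B\cdot\xi$ over the training set. A recurring object in [1] is the conditionally-Gaussian distribution

$$P[x|y]=\frac{e^{-\frac12[x-\bar x(y)]^2/\Delta^2(y)}}{\Delta(y)\sqrt{2\pi}},\tag{1}$$

in which $\bar x(y)$ and $\Delta(y)$ are free functions. It makes their functional saddle-point equation solvable, is exact for batch Hebbian learning, and underlies one of their three approximation schemes. They found this scheme to perform poorly for Perceptron and AdaTron learning. With two whole functions available, one might expect some other rule to learn efficiently while retaining the form (1). How well can a student with conditionally-Gaussian fields generalise?

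In this paper we answer that question for Gaussian inputs, for every $\alpha$, and for all learners at once. We assume no locality, smoothness or computational efficiency, only that the learner knows the teacher through the examples alone. The two free functions then collapse to finitely many numbers, and the smallest generalisation error compatible with (1) is

$$E_{\rm g}^{\rm CG}=\frac1\pi\arccos\left[\frac1{\sqrt{1+(\pi-2q)/2\alpha}}\right].\tag{2}$$

Here $q\in(0,1)$ is the squared normalised overlap of the Bayes-optimal student. Omitting $q$ gives the final error of Hebbian learning. For large $\alpha$ one has $E_{\rm g}^{\rm CG}\approx0.24/\sqrt\alpha$, compared with $0.40/\sqrt\alpha$ for the Hebb rule and $0.44/\alpha$ for the Bayes student [3].

We obtain (2) from a complete description of the attainable quadruples $(Q,R,\bar x,\Delta)$, whatever the shape of $P[x|y]$. This includes a law for the jump of $\bar x(y)$ at $y=0$, which supplies an exact benchmark for non-Hebbian rules. We first state the results and test them against known solutions. We then prove them, and end by comparing them with earlier work.

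## 2 Summary of the Results and their Ingredients

### 2.1 Definitions

The inputs $\xi^1,\dots,\xi^p$ are independent standard Gaussian vectors in $\mathbb R^N$, with $p/N\to\alpha\in(0,\infty)$. They form the rows of a matrix $X$. The teacher $B\sim\mathcal N(0,I/N)$ is independent of them. The data $D$ consist of $X$ and the labels $\sigma_\mu=\operatorname{sgn}y_\mu$, where $y=XB$.

A *learner* is a measurable function $J$ of $D$ and of an independent random seed. Its fields are $x=XJ$. This covers every learning rule of [1], for any training time, when the initial weights are independent of the teacher.

A state $(Q,R,P)$ is *attainable* if for some learners, along some sequence $N\to\infty$, we have in probability

$$J^2\to Q,\qquad J\cdot B\to R,\qquad \frac1p\sum_\mu\delta_{(x_\mu,y_\mu)}\to P\quad\text{(weakly)}.$$

By a diagonal argument the attainable states form a closed set. For $Q>0$ the generalisation error is $E_{\rm g}=\pi^{-1}\arccos(R/\sqrt Q)$. We count point masses as Gaussian, and write $Dz$ for the standard Gaussian measure.

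The results are expressed through a scalar model, whose averages we denote by $\langle\cdots\rangle$. For $0\le t<1$ let $m\sim\mathcal N(0,t)$, let $y-m\sim\mathcal N(0,1-t)$ be independent of $m$, and put $\sigma=\operatorname{sgn}y$. Define

$$\rho_t(m,\sigma)=\frac{\langle y-m\,|\,m,\sigma\rangle}{1-t}=\frac{\sigma}{\sqrt{1-t}}\,\lambda\!\left(\frac{\sigma m}{\sqrt{1-t}}\right),\qquad \lambda(r)=\frac{e^{-r^2/2}}{\int_{-\infty}^r e^{-r'^2/2}dr'}.$$

The inverse Mills ratio $\lambda$ is positive, decreasing and convex, and $\lambda(r)+r$ is positive and increasing. Gaussian integration gives

$$\Gamma(t):=\langle\rho_t^2\rangle=\sqrt{\frac{2}{\pi(1-t)}}\int Dz\,\lambda(\sqrt t\,z),$$

which increases with $t$. The Bayes parameter $q$, not to be confused with the spin-glass parameter of [1], solves

$$\frac q{1-q}=\alpha\Gamma(q).\tag{3}$$

To see that the solution is unique, rewrite (3) as $\sqrt{q/(1-q)}=\alpha\sqrt{2/\pi}\int Dz\,\lambda(\sqrt q z)/\sqrt q$. The left side increases from $0$ to $\infty$. The right side decreases, because $\lambda(cz)/c$ decreases in $c>0$ for either sign of $z$.

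From now on $t=q$ and $\rho=\rho_q$ unless stated otherwise, and $z$ is a standard Gaussian variable independent of $(m,y)$. Note that $\langle m\rho\rangle=0$ and $\alpha\langle\rho^2\rangle=q/(1-q)$.

### 2.2 The Macroscopic Constraints

**Theorem 1.** *If $(Q,R,P)$ is attainable, then $Q\ge R^2/q$. With $s=\sqrt{Q-R^2/q}$, there is a function $T(m,\sigma,z)$ such that $P$ is the law of $(T,y)$ and*

$$\alpha\langle\rho T\rangle=R,\tag{4}$$

$$\alpha\langle(T-Rm/q-sz)^2\rangle\le Q-R^2.\tag{5}$$

*Conversely, a state of this form is attainable if $T$ is locally absolutely continuous in $z$ and*

$$\alpha\langle(\partial_zT-s)^2\rangle\le s^2.\tag{6}$$

*For $\alpha<1$, every square-integrable $T$ gives an attainable state, with $R$ given by (4) and any sufficiently large $Q$.*

For the first two conditional moments, the extra condition (6) disappears. Given $y$, the variable $m$ is Gaussian with mean $qy$ and variance $v=q(1-q)$. Conditional averages are therefore given by

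$$(\mathcal Sh)(y)=\int Dz\;h(qy+\sqrt v\,z,\ \operatorname{sgn}y).$$

**Theorem 2.** *An attainable state with given $Q$, $R$, conditional mean $\bar x(y)$ and conditional variance $\Delta^2(y)$ exists if and only if $Q\ge R^2/q$ and there are square-integrable functions $h(m,\sigma)$ and $\omega(m,\sigma)\ge0$ such that*

$$\bar x=\mathcal Sh,\qquad \bar x^2+\Delta^2=\mathcal S(h^2+\omega^2),\tag{7}$$

$$\bar x(0^+)-\bar x(0^-)=\sqrt{2\pi}\,R/\alpha,\tag{8}$$

$$\alpha\langle(h-Rm/q)^2+(\omega-s)^2\rangle\le Q-R^2.\tag{9}$$

*Equation (7) determines $h$ and $\omega$ uniquely, up to null sets.*

By (8), a jointly Gaussian $P[x,y]$ is possible at finite $\alpha$ only if $R=0$.

**Theorem 3.** *(i) In an attainable state, suppose that $P[x|y]$ is Gaussian for a set of $y$ of positive measure on the half-line $\operatorname{sgn}y=\sigma$. Then it is Gaussian on that whole half-line, with*

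$$\bar x(y)=a_\sigma y+\sigma b_\sigma,\qquad \Delta^2(y)=a_\sigma^2\frac{1-q}{q}+\omega_\sigma^2\tag{10}$$

*for constants $a_\sigma$, $b_\sigma$ and $\omega_\sigma\ge0$.*

*(ii) The conditionally-Gaussian state with moments (10) for $\sigma=\pm1$ is attainable if and only if $Q\ge R^2/q$, $\;b_++b_-=\sqrt{2\pi}R/\alpha$, and*

$$\frac\alpha2\sum_{\sigma}\left[\frac1q\Big(a_\sigma-R+q\sqrt{2/\pi}\,b_\sigma\Big)^2+\Big(1-\frac{2q}\pi\Big)b_\sigma^2+(\omega_\sigma-s)^2\right]\le Q-R^2.\tag{11}$$

*(iii) The minimum of $E_{\rm g}$ over attainable conditionally-Gaussian states is (2).*

*(iv) For every $\alpha,\epsilon>0$ there is $\delta>0$ such that every attainable state with $Q=1$ and $E_{\rm g}\le E_{\rm g}^{\rm CG}-\epsilon$ has $\int Dy\,d(y)\ge\delta$. Here $d(y)$ is the bounded-Lipschitz distance from $P[\cdot|y]$ to the set of Gaussian laws.*

### 2.3 Results Taken from the Literature

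We use the standard limits of the extreme singular values of $X$, and the following four facts.

**(A) State evolution** [4,5]. Draw $w_0\sim\mathcal N(0,I/N)$ independently and put $\phi_0=Xw_0$. Let $f_j(\sigma,\phi_0,\dots,\phi_{j-1})$ have bounded continuous derivatives in the $\phi_i$, and let it act componentwise. Set

$$w_j=\frac1NX^{T}f_j-\alpha\sum_{i<j}\langle\partial_if_j\rangle w_i,\qquad \phi_j=Xw_j-f_j.\tag{12}$$

For fixed $k$, the empirical law of $(y,\phi_0,\dots,\phi_k)$ converges in probability, together with its second moments, to a centred Gaussian law. The brackets in (12) refer to this law. The Gram matrix of $(B,w_0,\dots,w_k)$ converges to its covariance matrix. In the limit $\phi_0$ is independent of the other variables, and for $i,j\ge1$

$$R_j:=\langle y\phi_j\rangle=\alpha\Big[\langle yf_j\rangle-\sum_{i<j}R_i\langle\partial_if_j\rangle\Big],\qquad\langle\phi_i\phi_j\rangle=R_iR_j+\alpha\langle f_if_j\rangle,\tag{13}$$

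with $R_0=0$. To reach the form used in [4], one splits off the direction of $B$ and treats $(y,\sigma)$ as side information. The discontinuity of the label then plays no role.

**(B) Bayes overlap** [6]. The posterior mean $\hat B=\mathbb E[B|D]$ satisfies $\mathbb E|\hat B|^2\to q$. The result in [6] requires the replica potential to have a unique maximiser. Here its derivative is $\frac12[\alpha\Gamma(t)-t/(1-t)]$, which changes sign only at $q$.

**(C) Brascamp–Lieb inequality** [7]. The posterior is $\mathcal N(0,I/N)$ restricted to a convex cone. Hence an $L$-Lipschitz function of $B$ has posterior variance at most $L^2/N$. In particular $J\cdot B-J\cdot\hat B\to0$ for every learner whose norm is bounded in probability.

**(D) Gordon's inequality** [8]. Let $G$ be an $n\times d$ standard Gaussian matrix, let $\zeta\in\mathbb R^n$ and $\zeta'\in\mathbb R^d$ be independent standard Gaussian vectors, and let $S\subset\mathbb R^n$ be closed. Then

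$$\Pr[Ge\in S\text{ for some unit vector }e]\le2\Pr[\operatorname{dist}(\zeta,S)\le|\zeta'|].\tag{14}$$

This is the Gaussian min–max comparison applied to $\min_{|e|=1,\,r\in S}\max_{|e'|=1}e'\cdot(Ge-r)$.

## 3 Benchmark Tests: Linear Learning Rules

### 3.1 Hebbian Learning

For zero initial overlap, learning rate $\eta$ and time $t$, the exact batch and on-line solutions [1,9] both have

$$R=\eta t\sqrt{2/\pi},\qquad \bar x(y)=Ry+(\eta t/\alpha)\operatorname{sgn}y.$$

The jump is $2\eta t/\alpha=\sqrt{2\pi}R/\alpha$, in agreement with (8).

For batch learning $\Delta^2=Q-R^2=Q_0+\eta^2t^2/\alpha$, so that $\omega=s$. The left side of (9) equals $\eta^2t^2/\alpha$. The inequality thus holds, with equality when $Q_0=0$.

For on-line learning $Q-R^2$ gains a term $\eta^2t$, and $\omega^2=s^2+\eta^2t/\alpha$. Since $\alpha(\omega-s)^2\le\eta^2t$, the inequality holds again.

### 3.2 The Pseudo-Inverse Rule

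Let $\alpha<1$ and require $x=\sigma$ for every example. This is (10) with $a_\sigma=\omega_\sigma=0$ and $b_\sigma=1$. Equation (8) gives $R=\alpha\sqrt{2/\pi}$. In (9) the parameter $q$ cancels, leaving $\alpha(1+Q)-2R^2\le Q-R^2$, or

$$\frac{R^2}{Q}\le\frac{2\alpha(1-\alpha)}{\pi-2\alpha}.$$

The right side is the known learning curve of the minimum-norm solution [10].

## 4 General Learners

This section proves Theorem 1. Limits $N\to\infty$ are in probability unless stated otherwise.

### 4.1 The Fields of the Bayes Student

In the scalar model with parameter $t$ we have

$$\langle yf\rangle-t\langle\partial_mf\rangle=\langle\rho_tf\rangle,\qquad \langle\partial_m\rho_t\rangle=-\langle\rho_t^2\rangle\tag{15}$$

for $f=f(m,\sigma)$. The first identity follows by Gaussian integration by parts in $m$ at fixed $y$. The second holds because $\rho_t=\partial_m\log\Pr[\sigma|m]$.

Let $q_0=0$ and $q_{j+1}/(1-q_{j+1})=\alpha\Gamma(q_j)$, so that $q_j\uparrow q$. Starting from $\hat B_0=0$ and $m_0=0$, run (12) with

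$$f_{j+1}=(1-q_{j+1})\rho_{q_j}(m_j,\sigma),$$

and call the resulting vectors and fields $\hat B_j$ and $m_j$. The seed $w_0$ is not used here. Induction with (13) and (15) gives $\langle ym_j\rangle=\langle m_j^2\rangle=q_j$ and

$$\hat B_{j+1}=q_{j+1}\hat B_j+\frac{1-q_{j+1}}N X^T\rho_{q_j}(m_j,\sigma).\tag{16}$$

By (C), $|\hat B-\hat B_j|^2=|\hat B|^2-q_j+o(1)$. Since this holds for every $j$, we have $|\hat B|^2\ge q-o(1)$. Combining this with (B) yields

$$|\hat B|^2\to q,\qquad|\hat B-\hat B_j|^2\to q-q_j.\tag{17}$$

The covariances of the $m_j$ are the limiting inner products of the $\hat B_j$. Hence the scalar variables $m_j$ converge in $L^2$ to a variable $m$, and $(m,y)$ is the scalar model with $t=q$.

Now consider the Bayes fields $u_\mu=\hat B\cdot\xi^\mu$. We have $X\hat B_j=m_j+f_j$ and $\|X\|=O(\sqrt N)$. By (17), the empirical law of $(y,u,m_1,m_2,\dots)$ therefore converges, with

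$$u=u(m,\sigma):=m+(1-q)\rho(m,\sigma)=\langle y\,|\,m,\sigma\rangle.\tag{18}$$

This mean of a truncated Gaussian is strictly increasing in $m$. Its range is $(0,\infty)$ for $\sigma=1$ and $(-\infty,0)$ for $\sigma=-1$. Thus $(m,\sigma)\mapsto u$ is a homeomorphism onto $\mathbb R\setminus\{0\}$.

We next show that $u_\mu$ asymptotically carries all the information in the data about $y_\mu$. Let $\psi$ be bounded and Lipschitz, and put $\Psi(u)=\langle\psi(y)|u\rangle$. We claim that

$$\mathbb E\,\big|\,\mathbb E[\psi(y_1)|D]-\Psi(u_1)\big|\to0.\tag{19}$$

Remove the first example. Let $\nu$ be the resulting posterior, let $\tilde B$ be its mean, and put $\tilde m=\tilde B\cdot\xi^1$. Draw $B^1,B^2$ independently from $\nu$. Each has the prior as its marginal law, so $|B^i|^2\to1$. By (17) and (C), the Gram matrix of $(\tilde B,B^1-\tilde B,B^2-\tilde B)$ tends to $\operatorname{diag}(q,1-q,1-q)$.

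The Gaussian vector $\xi^1$ is independent of these three vectors. For any almost everywhere continuous $F$ of at most linear growth, it follows that

$$\int\nu(dB')F(B'\cdot\xi^1)-\int Dz\,F(\tilde m+\sqrt{1-q}\,z)\to0\quad\text{in }L^2.$$

Indeed, the square of the left side is an average over $B^1,B^2$ of a product of two factors. In the limit these factors are independent and centred given $\tilde m$, and their fourth moments are bounded.

The full posterior is $\nu$ conditioned on $\sigma_1B'\cdot\xi^1>0$. We therefore apply the last display to $F(y)=\theta(\pm y)$, $\psi(y)\theta(\pm y)$ and $y\theta(\pm y)$, where $\theta$ is the step function, and take ratios. The denominators are bounded below in probability because $\tilde m$ is tight. We obtain

$$u_1-u(\tilde m,\sigma_1)\to0,\qquad \mathbb E[\psi(y_1)|D]-\Psi(u(\tilde m,\sigma_1))\to0.$$

Since $\Psi$ is bounded and continuous on $\mathbb R\setminus\{0\}$, this proves (19).

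### 4.2 Conditional Independence and the Sum Rule

Let $J$ attain $(Q,R,P)$, and let $\chi(x,u)$ be bounded and continuous. Given the data and the seed, the numbers $\chi(x_\mu,u_\mu)$ are fixed. The average $p^{-1}\sum_\mu\chi(x_\mu,u_\mu)\psi(y_\mu)$ is then a Lipschitz function of $B$, with constant $O(\|X\|/\sqrt p)=O(1)$. By (C), and by (19) for each example,

$$\frac1p\sum_\mu\chi(x_\mu,u_\mu)\,[\psi(y_\mu)-\Psi(u_\mu)]\to0.\tag{20}$$

No regularity of the learner has been used.

We need only countably many statements of convergence in probability, including those of Section 4.3. Pass to a subsequence on which they all hold almost surely, and fix a realisation. The mean square of $x$ is bounded. Along a further subsequence the empirical law of $(x,y,u,m_1,m_2,\dots)$ therefore converges, as do the numbers $J\cdot\hat B_j$.

In this limit (20) says that $x$ and $y$ are independent given $u$, that is, given $(m,\sigma)$. Let $T(m,\sigma,\cdot)$ be the non-decreasing map that carries a standard Gaussian to the conditional law of $x$. Then $P$ is the law of $(T,y)$.

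Next take the inner product of (16) with $J$. The mean square of $x$ is bounded and $\rho_{q_j}(m_j,\sigma)$ is uniformly square-integrable, so

$$\lim_N\,[J\cdot\hat B_{j+1}-q_{j+1}J\cdot\hat B_j]=\alpha(1-q_{j+1})\langle x\,\rho_{q_j}(m_j,\sigma)\rangle.\tag{21}$$

By (C) and (17), $|\lim_NJ\cdot\hat B_j-R|\le\sqrt{Q(q-q_j)}$. Letting $j\to\infty$ proves (4).

### 4.3 The Transport Inequality

Fix $k$, and define

$$\mathcal E=\operatorname{span}(B,\hat B_1,\dots,\hat B_k),\qquad\mathcal F=\operatorname{span}(f_1,\dots,f_k).$$

The limiting Gram matrix of $(B,\hat B_1,\dots,\hat B_k)$ is non-singular, by induction from (13). Indeed, if $(y,m_1,\dots,m_j)$ is non-degenerate, then $f_{j+1}$ depends on $m_j$ while $f_1,\dots,f_j$ do not. So $f_{j+1}$ is not in their span.

By (12), $X^T\mathcal F\subset\mathcal E$, and hence $X$ maps $\mathcal E^\perp$ into $\mathcal F^\perp$. Condition on $B$, on $y$, and on all products $X^Tf_j$ and $X\hat B_j$ with $j\le k$. Each is a linear observation of $X$, chosen on the basis of the earlier ones. The block of $X$ from $\mathcal E^\perp$ to $\mathcal F^\perp$ is therefore still a standard Gaussian matrix, as in [4,5].

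Call $\zeta\in\mathcal F^\perp$ *typical* if the empirical law of $(y,m_1,\dots,m_k,\zeta)$ is within quadratic Wasserstein distance $\epsilon_N$ of the law of $(y,m_1,\dots,m_k,z)$, with $z$ independent of the rest. If $\epsilon_N\to0$ slowly enough, a standard Gaussian vector of $\mathcal F^\perp$ is typical with probability tending to one.

Apply (14) to the set of points at distance at least $\sqrt N+N^{1/4}$ from all typical vectors. Its right side tends to zero. With probability tending to one, therefore, *every* unit vector $e\in\mathcal E^\perp$ admits a decomposition

$$Xe=\zeta+r,\qquad\zeta\text{ typical},\qquad r\in\mathcal F^\perp,\qquad|r|^2\le N+o(N).$$

Write $J=c_0B+\sum_{j=1}^kc_j\hat B_j+ce$ with such an $e$. The coefficients are bounded, so we may assume that they converge. Put

$$\phi=c_0y+\sum_jc_jm_j+c\zeta,\qquad\text{so that}\qquad x-\phi=\sum_jc_jf_j+cr.$$

The two terms in $x-\phi$ are orthogonal. Using (13),

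$$\frac1N|x-\phi|^2\le\alpha\sum_{i,j\ge1}c_ic_j\langle f_if_j\rangle+c^2+o(1)=Q-R^2+o(1).$$

In a subsequential limit $(y,m_k,\phi)$ is centred Gaussian, with $\langle\phi^2\rangle=Q$, $\langle\phi y\rangle=R$ and $\langle\phi m_k\rangle=\lim_NJ\cdot\hat B_k$. Fatou's lemma gives $\alpha\langle(x-\phi)^2\rangle\le Q-R^2$.

Now let $k\to\infty$, again along a subsequence. We obtain a coupling of $(x,y,m)$ with a variable $\phi$ that obeys the same inequality. In it $(y,m,\phi)$ is Gaussian and $\langle\phi m\rangle=\langle\phi y\rangle=R$. Thus $\phi-Rm/q$ is independent of $(m,y)$, and its variance is $Q-R^2/q$. In particular this number is non-negative.

Given $(m,\sigma)$, the variable $\phi$ has the law of $Rm/q+sz$. Among all couplings of two laws on the line, the monotone one minimises the mean square distance. This proves (5).

### 4.4 Construction of Learners

For the converse, write

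$$T=\frac Rq\,u(m,\sigma)+sz+g(m,\sigma,z).$$

Using (3) and (18), conditions (4), (5) and (6) become

$$\langle\rho g\rangle=0,\qquad\alpha\langle g^2\rangle\le s^2,\qquad\alpha\langle(\partial_zg)^2\rangle\le s^2.\tag{22}$$

If $s=0$ then $g=0$, and $J=R\hat B/q$ attains the state. Otherwise we rescale so that $s=1$.

Attainable states form a closed set, so we may approximate $g$. First multiply it by $1-\epsilon$, which makes both inequalities strict. Then approximate it by a smooth compactly supported function, in the norm $\langle g^2+(\partial_zg)^2\rangle^{1/2}$. Finally subtract a small multiple of $\rho$ to restore $\langle\rho g\rangle=0$. The resulting $g$ has bounded continuous derivatives. Put $\tau=\sqrt{1-\alpha\langle g^2\rangle}$.

After $k$ steps of (16), continue the iteration (12) for $L$ further steps, with

$$z_0=\phi_0,\qquad f^{(\ell)}=g(m_k,\sigma,z_{\ell-1}),\qquad z_\ell=\phi^{(\ell)}+\tau\phi_0.$$

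Here $w^{(\ell)}$ and $\phi^{(\ell)}$ are the vector and the field generated by $f^{(\ell)}$. The learner outputs

$$J=\frac Rq\hat B_k+w^{(L)}+\tau w_0,\qquad XJ=\frac Rq(m_k+f_k)+z_L+g(m_k,\sigma,z_{L-1}).\tag{23}$$

Take $N\to\infty$ and then $k\to\infty$. We show by induction that the $z_\ell$ become standard Gaussians, jointly independent of $(m,y)$. Assume this up to $\ell-1$. By (13) and (15), the covariances of $z_\ell$ with $y$ and with $m_k$ tend to multiples of $\langle\rho g\rangle=0$. Its variance tends to $\alpha\langle g^2\rangle+\tau^2=1$, which completes the induction.

The correlations $C_\ell=\langle z_\ell z_{\ell+1}\rangle$ obey $C_0=\tau$ and $C_\ell=\Theta(C_{\ell-1})$, where

$$\Theta(C)=\tau^2+\alpha\langle g(m,\sigma,z)g(m,\sigma,z')\rangle,\qquad\langle zz'\rangle=C.$$

Expanding $g$ in Hermite polynomials of $z$ shows that $\Theta$ is a power series with non-negative coefficients. It has $\Theta(1)=1$ and $\Theta'(1)=\alpha\langle(\partial_zg)^2\rangle<1$. Hence $1-C_\ell\le\Theta'(1)(1-C_{\ell-1})$, and $C_\ell\to1$.

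As $L\to\infty$, the joint law of the field in (23) and $y$ therefore tends to that of $(T,y)$. The overlap tends to $R$, and the squared norm to $R^2/q+1=Q$. Any fixed accuracy requires a number of passes through the training set that does not grow with $N$.

Finally let $\alpha<1$, and first take $T$ bounded and continuous. The learner computes $m_\mu$ from $u_\mu$ by inverting (18), draws independent standard Gaussians $z_\mu$, and solves $J\cdot\xi^\mu=T(m_\mu,\sigma_\mu,z_\mu)$ for all $\mu$. The minimum-norm solution has

$$J^2\le\frac{\alpha\langle T^2\rangle}{(1-\sqrt\alpha)^2}+o(1).$$

Adding a vector from the kernel of $X$ gives any larger $Q$ without changing the fields. The argument leading to (21) shows that $J\cdot B\to\alpha\langle\rho T\rangle$. General $T$ follow by $L^2$ approximation and closedness. This completes the proof of Theorem 1.

## 5 Conditional Moments and Conditionally-Gaussian Fields

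### 5.1 The First Two Conditional Moments

We begin with two properties of $\mathcal S$, stated for $y>0$; the other half-line is symmetric. We have

$$(\mathcal Sh)(y)=\int\frac{dm}{\sqrt{2\pi v}}\;e^{-(m-qy)^2/2v}\,h(m,+1).\tag{24}$$

If $\langle|h|\rangle<\infty$, this converges absolutely for almost every $y>0$. Apart from a Gaussian factor it is a two-sided Laplace transform. It is therefore analytic for $\operatorname{Re}y>0$, and it determines $h(\cdot,+1)$. This proves the uniqueness claim in Theorem 2.

If $\langle h^2\rangle<\infty$, then (24) is an entire function of $y$. This follows from Cauchy–Schwarz, since the density of $(m,\sigma)$ is at least a constant times $(1+|m|)^{-1}e^{-m^2/2v}$. In particular the limits $(\mathcal Sh)(0^\pm)$ exist.

By the definition of $\rho$, the density of $(m,\sigma)$ multiplied by $\sigma\rho(m,\sigma)$ equals the joint density of $(m,y)$ at $y=0$. Hence

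$$\langle\rho h\rangle=\frac{(\mathcal Sh)(0^+)-(\mathcal Sh)(0^-)}{\sqrt{2\pi}}.\tag{25}$$

Given an attainable state, let $h$ and $\omega$ be the mean and standard deviation of $T$ at fixed $(m,\sigma)$. Then (7) holds, and (25) turns (4) into (8). Moreover

$$\int Dz\,(T-Rm/q-sz)^2\ge(h-Rm/q)^2+(\omega-s)^2,$$

so (5) implies (9).

Conversely, given $h$ and $\omega$, take $T=h+\omega z$. Then (8) and (9) are exactly (4) and (5), so the first two conditions in (22) hold. Since $g$ is affine in $z$, we have $\langle(\partial_zg)^2\rangle\le\langle g^2\rangle$, and the third condition follows. This proves Theorem 2.

### 5.2 Rigidity of the Gaussian Form

We prove Theorem 3(i) for $\sigma=+1$. By Theorem 1, the characteristic function $\hat P[k|y]=\int dx\,e^{-ikx}P[x|y]$ has the form (24), with $h$ replaced by a function of modulus at most one. For each real $k$ it is therefore entire in $y$, and

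$$|\hat P[k|y]|\le\exp\left[\frac{q\,(\operatorname{Im}y)^2}{2(1-q)}\right].\tag{26}$$

By Section 5.1, $\bar x$ extends from $y>0$ to an entire function, and $\Delta^2$ is analytic for $\operatorname{Re}y>0$. The hypothesis and the identity theorem give

$$G_k(y):=e^{ik\bar x(y)}\hat P[k|y]=e^{-k^2\Delta^2(y)/2}\qquad(\operatorname{Re}y>0).\tag{27}$$

Each $G_k$ is entire. The relation $G_1=(G_{1/n})^{n^2}$ holds on the half-plane, and hence everywhere. The order of any zero of $G_1$ would be divisible by every $n^2$, so $G_1$ has no zeros. Thus $\Delta^2=-2\log G_1$ also extends to an entire function, and (27) holds on the whole plane.

Inserting (27) into (26) gives, for all real $k$ and complex $y$,

$$2k\operatorname{Im}\bar x(y)-k^2\operatorname{Re}\Delta^2(y)\le\frac q{1-q}(\operatorname{Im}y)^2.$$

Large $k$ forces $\operatorname{Re}\Delta^2\ge0$ everywhere. By Liouville's theorem, applied to $e^{-\Delta^2}$, the function $\Delta^2$ is constant. Maximising over $k$ then gives

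$$(\operatorname{Im}\bar x(y))^2\le\frac{q\Delta^2}{1-q}(\operatorname{Im}y)^2,$$

also when $\Delta=0$. A harmonic function of at most linear growth is affine. Hence $\bar x(y)=ay+b$ with $a^2(1-q)/q\le\Delta^2$, which is (10).

### 5.3 The Optimal Conditionally-Gaussian Student

For the moments (10), the unique solution of (7) is

$$h=a_\sigma m/q+\sigma b_\sigma,\qquad\omega=\omega_\sigma.$$

The function $T=h+\omega z$ used in Section 5.1 is then itself Gaussian given $y$. Theorem 2 therefore decides the attainability of the conditionally-Gaussian state. Using $\langle m^2|\sigma\rangle=q$ and $\langle\sigma m|\sigma\rangle=q\sqrt{2/\pi}$, and completing the square, (9) becomes (11). This proves part (ii).

At fixed $b_++b_-$, the left side of (11) is minimised by

$$b_\pm=\sqrt{\pi/2}\,R/\alpha,\qquad a_\pm=R(1-q/\alpha),\qquad\omega_\pm=s.$$

The inequality then reads

$$Q-R^2\ge\frac{\pi-2q}{2\alpha}R^2,$$

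which gives $E_{\rm g}\ge E_{\rm g}^{\rm CG}$.

A simple rule attains this bound. After $k$ steps of (16), make one step of (12) with $f=(\sqrt{\pi/2}\,\sigma-m_k)/\alpha$:

$$J=\hat B_k+\frac1{\alpha N}\sum_\mu\xi^\mu\left[\sqrt{\pi/2}\,\sigma_\mu-m_{k,\mu}\right].\tag{28}$$

This is a Hebbian update on the part of the rescaled label that the cavity field $m_k$ leaves unexplained. By (13) and (15), it has $R=1$ and $Q=1+(\pi-2q_k)/2\alpha$. Its field $\phi+f$ is a multiple of $\sigma$ plus a variable jointly Gaussian with $y$, so it is conditionally Gaussian. For $k=0$ the rule is Hebb's. As $k\to\infty$, closedness gives a conditionally-Gaussian state with error (2). This proves part (iii).

For part (iv), suppose that a sequence of attainable states has $Q=1$, $E_{\rm g}\le E_{\rm g}^{\rm CG}-\epsilon$ and $\int Dy\,d(y)\to0$. Their second moments are bounded by (5), so a subsequence converges to an attainable state.

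By (24), the maps $y\mapsto P[\cdot|y]$ are Lipschitz in total variation on each half-line, with a constant that depends only on $q$. The conditional laws therefore converge weakly for every $y\neq0$. Gaussian laws form a weakly closed set, so the limit is conditionally Gaussian. This contradicts (iii), and completes the proof of Theorem 3.

## 6 Discussion

The form (1) appears to contain two arbitrary functions. For a learner that sees only the examples, it reduces to a straight line and a constant width on each side of the teacher's decision boundary, with a prescribed jump between the lines. It is then incompatible with any error below (2). This gives a rule-independent counterpart to the numerical finding of [1] that (1) suits Hebbian learning and fails for error-correcting rules.

The restriction comes from the learner's ignorance of the teacher. A vector drawn at random with overlap $R\neq0$ has exactly Gaussian fields in the limit, but by (8) no learner can produce that state.

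The closest earlier work is that of Montanari and Zhou. In [11] they confine the empirical laws of projections of Gaussian data, with or without labels, to a Wasserstein ball. In [12] they construct such laws for unlabelled data by message passing. Section 4.3 adapts their outer bound, using a Gaussian comparison after conditioning on message-passing iterates, in the spirit of [13]. Section 4.4 adapts their fixed-point construction, whose stability condition goes back to [5]. Their ball contains the Gaussian law itself, so it cannot give (8) or (10). The additions here are the conditional independence and the sum rule for arbitrary learners, the exact region in Theorem 2, and the classification and optimum in Theorem 3.

Several other ingredients have precedents. The cavity description of the Bayes student appears in [14]. The sum rule (4) is related to the fingerprinting and score identities of privacy theory [15]. The use of entire functions in Section 5.2 follows the pattern of Cramér's theorem on decompositions of the Gaussian law. Exact dynamical theories [16,17] compute the field distribution for a specified learning rule, and [18] relates training error to optimal prediction in linear regression. We know of no earlier determination of the conditional moments, or of the conditionally-Gaussian states, available to all learners.

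Our proofs require Gaussian inputs, whereas [1] uses binary ones. They also require a noiseless isotropic teacher about which the student has no initial knowledge. The constant $\delta$ in Theorem 3(iv) is not explicit and depends on $\alpha$, so (1) might still be a good numerical approximation for some efficient learners at large $\alpha$. Finally, for general shapes of $P[x|y]$ at fixed $Q$, the states that satisfy (4) and (5) but violate (6) remain unclassified.
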